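# Dominating the James–Stein estimator with every attainable asymptotic risk gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a condition for dominating the James–Stein estimator that contains both the condition of Maruyama and Takemura (2025) and that of Kubokawa (1994). We then show that the new condition loses nothing at infinity. A non-increasing function is eventually a lower bound for the risk gain of some estimator if and only if an associated differential equation is non-oscillatory. In that case the bound is attained by an admissible generalized Bayes estimator satisfying the new condition. This gives the sharp constants in the asymptotic gain over all estimators, to every iterated-logarithmic order. We also give closed-form priors whose admissible Bayes rules improve strictly on the James–Stein estimator everywhere, with polynomial or logarithmic convergence of the shrinkage function.

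*MSC:* 62C20, 62C15. *Keywords:* James–Stein estimator, admissibility, minimaxity.

## 1. Introduction and main results

Suppose $X\sim\mathcal N_p(\theta,I_p)$ with $p\ge3$, and compare estimators of $\theta$ by the risk $R(\theta,\hat\theta)=\mathrm E_\theta\|\hat\theta-\theta\|^2$. Write $W=\|X\|^2$, $\lambda=\|\theta\|^2$ and
$$\hat\theta_\phi=\{1-\phi(W)/W\}X,\qquad \psi=p-2-\phi .$$
The estimator $\hat\theta_{\rm JS}$ of James and Stein (1961) is the case $\psi\equiv0$. The *gain* of an arbitrary estimator is
$$G(\theta,\hat\theta)=R(\theta,\hat\theta_{\rm JS})-R(\theta,\hat\theta).$$
Call $\phi$ *regular* if it is bounded and locally absolutely continuous, with $\mathrm E_\theta|\phi'(W)|<\infty$ for all $\theta$. The last requirement is automatic for monotone $\phi$. For regular $\phi$, Stein's (1974) identity gives
$$G(\theta,\hat\theta_\phi)=\mathrm E_\theta D(W),\qquad D(w)=4\phi'(w)-\psi(w)^2/w. \tag{1.1}$$

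Kubokawa (1991) proved that $\hat\theta_{\rm JS}$ is dominated by the generalized Bayes estimator for Stein's prior $\|\theta\|^{2-p}$. With $g_p$ the $\chi^2_p$ density, its shrinkage function is
$$\phi_{\rm S}(w)=p-2-\frac{2g_p(w)}{I(w)},\qquad I(w)=\int_0^w\frac{g_p(s)}{s}\,ds .$$
The known general criteria use the following assumptions, numbered as in Maruyama and Takemura (2025).

- **A.1** $\phi$ is non-decreasing.
- **A.2** $\phi\ge0$.
- **A.4** $\phi(w)\to p-2$ as $w\to\infty$.
- **A.5** $\phi\ge\phi_{\rm S}$.
- **A.6** $w\phi'(w)/\psi(w)^2$ is non-decreasing.
- **A.7** $G(0,\hat\theta_\phi)\ge0$.

Kubokawa (1994) proved dominance under {A.1 & A.4 & A.5}, which forces $\psi$ to decay exponentially. Particular improvements with polynomial decay are due to Li and Kuo (1982), Guo and Pal (1992), and Kuriki and Takemura (2000). The main theorem of Maruyama and Takemura (2025) is dominance under {A.1 & A.2 & A.4 & A.6 & A.7}, which allows polynomial and logarithmic decay. Maruyama and Takemura (2026) apply the same method to a family built from $q$-numbers.

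The examples of Maruyama and Takemura (2025) are inadmissible, and those authors ask for admissible generalized Bayes ones. Earlier, Maruyama (2007) asked for admissible dominating estimators that improve strictly at the origin, where $\phi_{\rm S}$ gains nothing. The best asymptotic gain in Maruyama and Takemura (2025) is $4/(\lambda\log^2\lambda)$, and its optimality is considered there only within a parametric family of tails.

We replace all the assumptions above by one.

- **A.8** $T(w):=\int_w^\infty D(s)g_p(s)\,ds\ge0$ for all $w\ge0$.

The following weakening of A.6 is a convenient way to check it.

- **A.9** For some $w_*\in[0,\infty]$, $D\le0$ on $(0,w_*)$ and $D\ge0$ on $(w_*,\infty)$.

**Theorem 1.1.** *Let $\phi$ be regular.*

1. *If A.8 holds and $\psi\not\equiv0$, then $\hat\theta_\phi$ dominates $\hat\theta_{\rm JS}$. The gain is $T(0)$ at the origin and is strictly positive elsewhere.*
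2. *A.8 follows from {A.7 & A.9}, and hence from {A.6 & A.7}. It also follows from {A.1 & A.4 & A.5}, and it is preserved under convex combinations of shrinkage functions.*

Our principal result determines which gains are possible at infinity, and shows that A.8 reaches all of them. Call $Q$ *non-oscillatory* if $U''+QU=0$ has a solution that is positive for all large $t$.

**Theorem 1.2.** *Let $\rho:[0,\infty)\to[0,\infty)$ be non-increasing. The following are equivalent.*

1. *Some estimator, of any form, satisfies $G(\theta,\hat\theta)\ge\rho(\|\theta\|^2)$ for all large $\|\theta\|$.*
2. *The function $Q(t)=e^t\rho(e^t)/16$ is non-oscillatory.*
3. *Some admissible generalized Bayes estimator $\hat\theta_\phi$ satisfies A.8, has strictly positive gain at every $\theta$, and satisfies $G(\theta,\hat\theta_\phi)\ge\rho(\|\theta\|^2)$ for all large $\|\theta\|$.*

The prior in statement 3 is constructed from a solution of a differential equation, without appeal to a complete class theorem. One consequence is that **every** estimator satisfies
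$$\liminf_{\|\theta\|\to\infty}\lambda(\log\lambda)^2\,G(\theta,\hat\theta)\le4. \tag{1.2}$$
For every $p\ge3$, equality is attained by the generalized Bayes estimator for
$$\pi_0=\frac{\delta_0}{20\sqrt p}+\int_0^\infty\mathcal N_p(0,gI_p)\Bigl\{1+\frac{p-2}{160\sqrt p}\log(1+g)\Bigr\}dg, \tag{1.3}$$
where $\delta_0$ is the unit mass at the origin. This estimator is admissible and has positive gain everywhere.

Theorem 1.1 is a short application of monotone likelihood ratio (Karlin, 1968), which also underlies the two earlier criteria. The link between risk improvement and Riccati equations goes back to Brown (1971, 1988); see also DasGupta and Strawderman (1997). Our necessity proof uses the variational method of Levit (1980) and Bickel (1981). Priors with logarithmic factors were studied for admissibility by Maruyama and Takemura (2008) and Maruyama and Strawderman (2021).

Section 2 proves Theorem 1.1. Section 3 constructs closed-form admissible examples, including some that satisfy A.6 itself. Section 4 proves Theorem 1.2 and derives the sharp constants. Section 5 concludes.

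## 2. Proof of Theorem 1.1

The density of $W$ is $e^{-\lambda/2}\Lambda(w)g_p(w)$, where
$$\Lambda(w)=\sum_{n\ge0}\frac{\Gamma(p/2)(\lambda w/4)^n}{n!\,\Gamma(p/2+n)} .$$
Here $\Lambda(0)=1$, and $\Lambda'>0$ when $\lambda>0$. By (1.1) and Fubini's theorem,
$$G(\theta,\hat\theta_\phi)=e^{-\lambda/2}\Bigl\{T(0)+\int_0^\infty T(w)\Lambda'(w)\,dw\Bigr\}.$$
As $T$ is continuous, Part 1 follows unless $T\equiv0$. In that case $4w\psi'=-\psi^2$. The non-zero solutions $4/\log(w/w_0)$ are unbounded, so $\psi\equiv0$.

Under {A.7 & A.9}, we have $T(w)\ge T(0)\ge0$ for $w\le w_*$, and clearly $T(w)\ge0$ for $w\ge w_*$. Since $D=(4w\phi'/\psi^2-1)\psi^2/w$, A.6 implies A.9.

Under {A.1 & A.4 & A.5}, we have $0\le\psi\le2g_p/I$ and $\psi(s)^2=\int_s^\infty2\psi\phi'$. Hence
$$\int_w^\infty\frac{\psi^2g_p}{s}\,ds=\int_w^\infty2\psi(s)\phi'(s)\{I(s)-I(w)\}\,ds\le\int_w^\infty4\phi'g_p\,ds,$$
which is A.8. Finally, $D$ is concave in $\phi$, so A.8 is preserved under convex combinations. ∎

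## 3. Admissible examples in every dimension

We use the following result of Brown (1971, Section 6). Suppose a spherically symmetric prior has finite marginal density $m(W)$, and its generalized Bayes estimator $X+\nabla\log m$ has bounded risk. Then this estimator is admissible if and only if
$$\int_1^\infty\frac{dw}{w^{p/2}m(w)}=\infty. \tag{3.1}$$

Put $a=p/2-1$. In this section $x=w/2$, and a dot denotes $x\,d/dx$. Let $k(x)=x^ae^{-x}/\Gamma(a)$, and let $Y$ have the gamma density $k(x)/x$, with distribution function $P$. Since $\dot k=(a-x)k$, Stirling's bounds give
$$\max k=k(a)=\mathrm E(Y-a)_+=\mathrm E(a-Y)_+\in[\sqrt a/3,\ 0.4\sqrt a]. \tag{3.2}$$

Consider the priors
$$\eta\delta_0+\int_0^\infty\mathcal N_p(0,gI_p)\,h(\log(1+g))\,dg. \tag{3.3}$$
The marginal density is proportional to $x^{-a}M(x)$, where
$$M(x)=\eta k(x)+\int_0^\infty k(xe^{-s})h(s)\,ds=k(x)F(x),\qquad F(x)=\int_{[0,\infty)}e^{-as+(1-e^{-s})x}H(ds),$$
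and $H(ds)=\eta\delta_0(ds)+h(s)\,ds$. Put $r=\dot F/F$, so that $0\le r\le x$. Direct calculation gives
$$\phi=2(x-r),\quad \psi=\frac{2\dot M}{M},\quad D=\frac{4(\dot M^2-2M\ddot M)}{wM^2},\quad R(0,\hat\theta_\phi)=\frac2a\,\mathrm E\,r(Y)^2. \tag{3.4}$$
Thus A.2 always holds. Since $R(0,\hat\theta_{\rm JS})=2$, A.7 says that $\mathrm E\,r(Y)^2\le a$.

For $b>0$ define
$$F_b(x)=\int_0^\infty e^{-bs+(1-e^{-s})x}ds=\sum_{n\ge0}\frac{x^n}{b(b+1)\cdots(b+n)},\qquad u=\frac1{F_b},\qquad j=\frac{\dot F_b}{F_b}.$$
We have $\dot F_b=(x-b)F_b+1$. Also $\log F_b$ is convex in $\log x$, because the series has positive coefficients. Therefore
$$j=x-b+u,\quad \dot u=-uj,\quad \dot j=x-uj\ge0,\quad 0<u\le b,\quad 0\le j\le x. \tag{3.5}$$

**Theorem 3.1.** *Let $\gamma\ge0$ be an integer, and let*
$$0<\eta\le\frac1{20(1+\gamma)^2\sqrt p},\qquad c=\frac{a\eta}4 .$$
*Let $h$ be concave and $C^2$, with $h(0)=1$ and $ce^{-\gamma s}\le h'(s)\le c$. Then the generalized Bayes estimator for (3.3) is admissible. It satisfies A.1, A.2 and A.4, and it satisfies A.7 and A.9 with strict inequalities. In particular $T>0$ on $[0,\infty)$, and the gain is positive everywhere.*

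*Proof. Step 1: the origin.* Take $b=a-c$. The measure $H$ has the non-increasing density $h(s)e^{-cs}$ with respect to $\eta\delta_0+e^{cs}ds$. The covariance inequality therefore gives
$$0\le r\le\frac{\dot F_b}{\eta+F_b}=\frac{j}{1+\eta u}.$$

In this step all functions are evaluated at $Y$. Put $\nu=\mathrm Eu$. By (3.5), $Y-a=j-u-c$, so $\mathrm Ej=\nu+c$. Apply the integration-by-parts identity $\mathrm E\dot f=\mathrm E(Y-a)f$ to $f=j$, $u$ and $uj$:
$$\mathrm Ej^2=a+c(\nu+c), \tag{3.6}$$
$$\mathrm EYu=a\nu-\mathrm Euj,\qquad 2\mathrm Euj=\mathrm Eu^2+c\nu,\qquad 2\mathrm Euj^2=\mathrm EYu+c\,\mathrm Euj .$$
Since $u\le b$, we get $\mathrm Euj\le a\nu/2$, and hence $\mathrm Euj^2\ge a\nu/4$.

From $(\mathrm Ej)^2\le\mathrm Ej^2$ we get $\nu\le\sqrt a$. Also $\eta\sqrt a\le1/20$ and $c\le\sqrt a/80$. As $u$ decreases and $j$ increases, two applications of the covariance inequality give
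$$\mathrm Eu^2\le2\mathrm Euj\le2\nu(\nu+c)\le3\sqrt a\,\nu,\qquad \mathrm Eu^2j^2\le\frac{\mathrm Eu^2}{\nu}\,\mathrm Euj^2\le3\sqrt a\,\mathrm Euj^2 .$$
Now use $(1+v)^{-2}\le1-2v+3v^2$ for $v\ge0$:
$$\mathrm Er^2\le\mathrm Ej^2-\eta(2-9\eta\sqrt a)\mathrm Euj^2\le a+c(\nu+c)-\tfrac32c\nu=a-\tfrac c2(\nu-2c).$$
Finally $j\ge(Y-a)_+$, so $\nu+c\ge\sqrt a/3>3c$ by (3.2). Thus $\mathrm Er^2<a$.

*Step 2: large $x$.* Put $y=x-a$ and $N=\dot M^2-2M\ddot M$, which has the sign of $D$. Integration by parts, with $h'(0)=c$, gives
$$\dot M=(1-\eta y)k+\int_0^\infty k(xe^{-s})h'(s)\,ds,\qquad \ddot M=k\,(q-J), \tag{3.7}$$
where
$$q=\eta y^2-(1+\eta)y-3c,\qquad J=-\int_0^\infty e^{-as+(1-e^{-s})x}h''(s)\,ds\ge0.$$
We show that $N>0$ when $y\ge1/\eta$.

Since $h\le1+cs$, we have $M\le\eta k+1+cL$, where $L(x)=\int_0^xP(v)\,dv/v$. Moreover
$$aP(v)=k(v)+\mathrm E[Y;Y\le v]\le k(v)+vP(v).$$
So $aL\le1+\int_0^xP\le1+k(a)+y$, and it follows that $M\le2\eta y$. By (3.7), $\ddot M\le\eta y^2k$.

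Put $\xi=x/a$. Chebyshev's inequality for the gamma law of shape $a+\gamma$ gives
$$\int_0^\infty k(xe^{-s})e^{-\gamma s}ds=x^{-\gamma}\mathrm E[Y^\gamma;Y\le x]\ge\xi^{-\gamma}\Bigl\{1-\frac{a+\gamma}{(y-\gamma)^2}\Bigr\}\ge0.99\,\xi^{-\gamma}.$$
Consequently
$$\dot M\ge\eta(0.2475\,a\xi^{-\gamma}-yk),\qquad 2M\ddot M\le4\eta^2y^3k .$$
Since $k/y\le0.02$, we have $yk\le0.2(y^3k)^{1/2}$. It therefore suffices to prove $80\,\xi^{2\gamma}y^3k\le a^2$.

Let $z=y/\sqrt p$, so that $z\ge z_0:=20(1+\gamma)^2$. Then $p/a\le6$, $\xi\le4z$, and
$$k=k(a)e^{-a(\xi-1-\log\xi)}\le0.4\sqrt a\,e^{-y^2/(2x)}\le0.4\sqrt a\,e^{-0.8z}.$$
The last step uses $2x\le p(1+2z/\sqrt3)$. Hence
$$80\,\xi^{2\gamma}y^3k/a^2\le471\,z^3(4z)^{2\gamma}e^{-0.8z}.$$
The right side decreases for $z\ge z_0$. At $z_0$ its logarithm is at most $15.2+14.8\gamma+4\gamma^2-16(1+\gamma)^2<0$, as required.

*Step 3: the remaining $x$.* As a function of $x$, the convex quadratic $q$ exceeds $c$ at $0$ and is negative at $a$ and at $a+1/\eta$. Let $x_1\in(0,a)$ be its smaller root. The function $J$ is non-decreasing and convex, with $J(0)\le c$. So $f=q-J$ has a unique zero $x_0$ in $(0,x_1]$, and $f<0$ on $(x_0,a+1/\eta]$. Thus $N>0$ on that interval. Also $N(x_0)=\dot M(x_0)^2>0$, since $\dot M(0+)=0$ and $\ddot M>0$ on $(0,x_0)$.

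On $(0,x_0)$ we have $f'\le q'<0$. Because $q$ has real roots,
$$ff''\le qq''\le(q')^2\le(f')^2.$$
Thus $f'/f$ is negative and non-increasing, and
$$\dddot M/\ddot M=a-x+xf'/f$$
decreases strictly from $a$ to $-\infty$. Now $\dot N=-2M\dddot M$ and $N(0+)=0$. So $N$ first decreases and then increases on $(0,x_0)$. Altogether $N$ has exactly one zero on $(0,\infty)$, which proves the strict form of A.9.

*Step 4: the other assertions.* For $x\ge x_0$, $D>0$ gives $\phi'>0$. On $(0,x_0)$, Step 3 shows that $\ddot M$ is log-concave in $\log x$. So are its successive integrals $\dot M$ and $M$, and hence $\psi$ is non-increasing there too. This proves A.1.

We have $P\le M=O(\log x)$. This forces the monotone function $\dot M/M$ to tend to zero, which is A.4, and it also gives (3.1). Theorem 1.1 now gives dominance, so the risk is bounded and Brown's theorem applies. ∎

**Example 3.1.** By (3.4) and (3.7), the choice $h'(s)=ce^{-\alpha s}$ with $\gamma=\lceil\alpha\rceil$ gives $\psi(w)\sim Cw^{-\alpha}$ with $C>0$, for any $\alpha>0$. The choice $h'(s)=c(1+s)^{\beta-1}$ with $\gamma=1$ gives $\psi(w)\sim2\beta/\log w$, for any $0<\beta\le1$. No admissible estimator has such a tail with $\beta>1$, because (3.1) then fails.

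**Example 3.2.** The prior $\pi_0$ in (1.3) is the case $\gamma=0$, $h=1+cs$. Here $\dot M\to c$, $M\sim c\log x$ and $\ddot M=kq$, so
$$D(w)\sim4/(w\log^2w). \tag{3.8}$$
A.5 fails because $\psi$ decays slowly. A.6 fails because $w\phi'/\psi^2=(1-M\ddot M/\dot M^2)/2$ exceeds its limit $1/2$ wherever $q<0$. Hence Theorem 1.1 covers estimators that neither earlier criterion does.

The original condition A.6 is also compatible with admissibility. It holds for $\phi_{\rm S}$, where $2/\psi=F_a$, but the decay there is exponential. The next result gives polynomial decay.

**Proposition 3.1.** *Fix $p\ge3$, and take $\eta=2/\alpha$ and $h(s)=1-e^{-\alpha s}$ in (3.3). For all sufficiently large $\alpha$, the generalized Bayes estimator is admissible, satisfies {A.1 & A.2 & A.4 & A.6 & A.7}, and has $\psi(w)\sim Cw^{-\alpha}$ with $C>0$.*

*Proof.* Now take $b=a+\alpha$. Then
$$F=F_a+2/\alpha-F_b,\qquad \dot M=kB,\qquad B=\alpha F_b+2(a-x)/\alpha.$$
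Put $V=M/\dot M=F/B$. Since $w\phi'/\psi^2=\dot V/2$ and $\dot V(0)=0$, A.1 and A.6 follow once $B>0$ and $\ddot V\ge0$.

As $\alpha\to\infty$, $F\to F_a$ and $B\to1$ locally uniformly in the complex plane. So $\ddot V/x\to(xF_a')'>0$ uniformly on $[0,12a]$. This settles that interval.

For $x\ge12a$ and $\alpha\ge12a$, put $\mu=\min(x,\alpha)$ and write
$$\dot M=\alpha kF_b(1+\epsilon),\qquad \epsilon=2(a-x)u/\alpha^2.$$
All bounds below are uniform in $x\ge12a$.

- The first three terms of the series for $F_b$ give $xu\le b(b+2)/3$. So $-3/4\le\epsilon\le0$ for large $\alpha$, and $B>0$.
- The first two terms give $\alpha-u\ge bx/(b+1+x)-a\ge\mu/4$.
- The terms of degree $0$ and $n$ give $x^nu=O(\alpha\mu^n)$ for each fixed $n$.

By (3.5), $|\dot u|\le\min(x,xu)\le xu^{1/2}$ and $|\ddot u|\le x|\dot u|+xu$. Hence $\dot\epsilon=O(\mu\alpha^{-1/2})$ and $\ddot\epsilon=O(\mu^2\alpha^{-1/2})$. Since $\dot u\le0$, the function
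$$S:=-\ddot M/\dot M=\alpha-u-\dot\epsilon/(1+\epsilon)$$
satisfies $S\ge\mu/5$ and $\dot S\ge-O(\mu^2\alpha^{-1/2})$ for large $\alpha$. From $\dot V=1+SV$ we obtain $\ddot V=S+(\dot S+S^2)V>0$.

For A.7, put $r_a=\dot F_a/F_a$ and $d=(2-\alpha F_b)/F_a$. Then $0\le r\le r_a/(1+d/\alpha)$, and $\mathrm Er_a^2=a$ by (3.6) with $c=0$. The series show that $F_a\ge1/a$ and $F_b\le(a/b)F_a$, so $|d|\le2a$. Also $d\to1/F_a$. By dominated convergence,
$$\alpha\bigl\{\mathrm E[r_a^2(1+d/\alpha)^{-2}]-a\bigr\}\to-2\mathrm E[r_a^2/F_a]<0 .$$

Finally, $M\to1$ and $\dot M\sim\alpha\Gamma(b)x^{-\alpha}/\Gamma(a)$ as $x\to\infty$. This gives the rate, A.4 and (3.1). The risk is bounded by Theorem 1.1, so the estimator is admissible. ∎

## 4. Asymptotic risk gain: proof of Theorem 1.2

### 4.1. A stability lemma

We use the classical equivalence of the following properties (Hartman, 1964, Chapter XI). The proofs are the same for locally bounded measurable $Q$, with equations holding almost everywhere.

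- $Q$ is non-oscillatory.
- The inequality $z'+z^2+Q\le0$ has a solution on some half-line $(t_1,\infty)$.
- $\int Qv^2\le\int(v')^2$ for all smooth $v$ compactly supported in some such half-line.

In particular, decreasing $Q$ preserves non-oscillation.

**Lemma 4.1.** *Let $Q,\omega\ge0$ be locally bounded, with $\int^\infty t^n\omega(t)\,dt<\infty$ for every $n$. If $Q-\omega$ is non-oscillatory, so is $Q+\omega$.*

*Proof.* Let $z$ be the logarithmic derivative of a positive solution for $Q-\omega$, so that $z'=-z^2-Q+\omega$. Put $\Omega(t)=\int_t^\infty\omega$ and $y=z+\Omega$. Then $y'\le-(y-\Omega)^2$.

Choose a large $t_1$ with $\Omega\le1/t$ for $t\ge t_1$, and $K\ge3$ with $y(t_1)<K/t_1$. Wherever $y\ge K/t$, we have $y'\le-(K-1)^2/t^2<(K/t)'$. Hence $z\le y\le K/t$ on $[t_1,\infty)$.

Take $n\ge2K+1$ and $\zeta(t)=2t^{-n}\int_t^\infty s^n\omega(s)\,ds$. For large $t$,
$$(z+\zeta)'+(z+\zeta)^2+Q+\omega=\zeta\,(2z+\zeta-n/t)\le0 .\qquad∎$$

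### 4.2. Necessity

Statement 3 of Theorem 1.2 trivially implies statement 1. We show that 1 implies 2.

Let $f$ be smooth and compactly supported, with $\int f^2=1$, and let $m$ be the marginal density for the prior $f^2$. The Bayes risk is $p-\int\|\nabla m\|^2/m$ (Brown, 1971). By Cauchy–Schwarz, $\int\|\nabla m\|^2/m\le4\int\|\nabla f\|^2$. Hence every estimator satisfies
$$\int\{p-R(\theta,\hat\theta)\}f^2\,d\theta\le4\int\|\nabla f\|^2d\theta. \tag{4.1}$$
By homogeneity, the normalization of $f$ can be dropped.

Under statement 1, Jensen's inequality gives, for large $\lambda$,
$$p-R(\theta,\hat\theta)\ge(p-2)^2\mathrm E_\theta W^{-1}+\rho(\lambda)\ge\frac{4a^2}{\lambda+p}+\rho(\lambda)\ge\frac{4a^2}\lambda-\frac{p^3}{\lambda^2}+\rho(\lambda).$$
Take $f=\lambda^{-a/2}v(t)$, where $t=\log\lambda$ and $v$ is smooth with compact support sufficiently far to the right. Radially, $d\theta$ is proportional to $\lambda^{a+1}dt$. So (4.1) yields
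$$\int(4a^2-p^3e^{-t}+16Q)v^2\,dt\le16\int(v'-av/2)^2dt=\int\{16(v')^2+4a^2v^2\}\,dt .$$
Thus $Q-p^3e^{-t}/16$ is non-oscillatory. By Lemma 4.1, so is $Q$.

### 4.3. Changing the tail of the prior

Away from the origin, $\pi_0$ has density $C\lambda^{-a}U_0(\log\lambda)^2$, where
$$U_0(t)^2=1+c\,\mathrm E\log\{1+e^t/(2Y)\}.$$
We have $(U_0^2)'=c+O(e^{-t})$ and $(U_0^2)''=O(e^{-t})$. Hence $U_0/U_0'\sim2t$ and $-U_0''/U_0\sim1/(4t^2)$. Fix $t_0$ such that $U=U_0$ satisfies
$$0<U'/U\le1,\qquad e^{-t/8}\le-U''/U\le1\qquad(t\ge t_0). \tag{4.2}$$

Let $\mathcal U$ consist of the positive functions $U$ with locally absolutely continuous derivative that equal $U_0$ on $(-\infty,t_0]$ and satisfy (4.2) almost everywhere. Let $\pi_U$ be $\pi_0$ with $U_0$ replaced by $U$, keeping the atom. The subscript $U$ marks the associated quantities. Put
$$\sigma_U(\lambda)=-\frac{16\,U''(\log\lambda)}{\lambda\,U(\log\lambda)}.$$
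Below, $K$ denotes constants that do not depend on $U\in\mathcal U$.

**Lemma 4.2.** *For $U\in\mathcal U$, both $\phi_U$ and $\phi_U'$ are bounded. There is $w_1$, not depending on $U$, such that for $w\ge w_1$,*
$$m_U(w)\le Kw^{-a}U(\log w)^2,\qquad D_U(w)\ge\operatorname*{ess\,inf}_{|\lambda-w|\le w^{3/4}}\sigma_U(\lambda)-Kw^{-5/4}>0 .$$

*Proof.* Let $e^{\ell(\theta)}$ be the density of $\pi_U$ on $\{\lambda\ge e^{t_0}/2\}$. Extend $\ell$ smoothly inside the ball, in the same way for all $U$. Outside the ball, $\nabla\ell=-(p-2-4U'/U)\theta/\lambda$. So (4.2) gives
$$\|\nabla\ell\|\le K(1+\lambda)^{-1/2},\qquad \|\nabla^2\ell\|\le K(1+\lambda)^{-1}\ \text{ a.e.}$$
Outside the ball we also have
$$2\Delta\ell+\|\nabla\ell\|^2=-(p-2)^2/\lambda-\sigma_U(\lambda). \tag{4.3}$$

Let $\tilde m$ be the marginal density for the prior $e^\ell$. Stein's unbiased risk estimate for its Bayes rule is
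$$p+\frac{2\Delta\tilde m}{\tilde m}-\frac{\|\nabla\tilde m\|^2}{\tilde m^2}=p+\mathrm E\bigl[2\Delta\ell+\|\nabla\ell\|^2\mid X\bigr]+\operatorname{tr}\operatorname{Var}(\nabla\ell\mid X). \tag{4.4}$$
The equality follows by moving the derivatives onto the prior.

Since $\|\nabla\ell\|\le K$, the ratio $\tilde m/e^{\ell(X)}$ lies between positive constants, and the posterior density is at most $Ke^{-\|\theta-X\|^2/4}$. Let $\|X\|^2=w$ be large. The ball $\|\theta-X\|\le w^{1/4}/3$ then has posterior probability at least $1-Kw^{-2}$. On this ball,
$$|\lambda-w|\le w^{3/4},\qquad|\lambda^{-1}-w^{-1}|\le Kw^{-5/4},\qquad\|\nabla\ell(\theta)-\nabla\ell(X)\|^2\le Kw^{-3/2}.$$
All integrands in (4.4) are bounded. So, by (4.3), the quantity (4.4) is at most
$$p-(p-2)^2/w-\operatorname*{ess\,inf}_{|\lambda-w|\le w^{3/4}}\sigma_U(\lambda)+Kw^{-5/4}.$$
The same estimates give $\|\nabla\log\tilde m\|\le Kw^{-1/2}$.

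The difference $\pi_U-e^\ell d\theta$ is a fixed finite signed measure with bounded support. Hence $m_U-\tilde m$ and its first two derivatives are $O(e^{-w/4})$, whereas $\tilde m\ge w^{-a}/K$. The bounds above therefore hold for $m_U$ as well.

Since $D_U$ is $p-(p-2)^2/w$ minus the unbiased risk estimate, the stated inequalities follow. Positivity uses $\sigma_U(\lambda)\ge16\lambda^{-9/8}$. The estimates also bound $\phi_U$ and $D_U$, and hence $\phi_U'$, for large $w$. On compact subsets of $[0,\infty)$, $\phi_U$ is smooth. ∎

**Lemma 4.3.** *For all sufficiently large $\tau$, every $U\in\mathcal U$ that equals $U_0$ on $(-\infty,\tau]$ has $T_U>0$ on $[0,\infty)$.*

*Proof.* Lemma 4.2 covers $w\ge w_1$. By Theorem 3.1 and compactness, there is $w_2>w_1$ with
$$\min_{0\le w\le w_1}\int_w^{w_2}D_{U_0}\,g_p>0 .$$
By (4.2), the tails of the prior densities are bounded by one polynomial. So, as $\tau\to\infty$, the marginal density and its first two derivatives converge to those for $\pi_0$, uniformly in $U$ and on $\{\|X\|^2\le w_2\}$. Hence $D_U-D_{U_0}\to0$ uniformly on $(0,w_2]$. For large $\tau$ and $w\le w_1$, we conclude that $T_U(w)\ge\int_w^{w_2}D_U\,g_p>0$. ∎

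### 4.4. Sufficiency

We show that statement 2 implies statement 3.

*Step 1: enlarging $\rho$.* An eventually positive solution for $Q$ is eventually concave, hence eventually non-decreasing. Its logarithmic derivative satisfies $z\ge0$ and $z'\le-Q$. So $\int^\infty Q<\infty$, that is, $\int^\infty\rho<\infty$. By monotonicity, $\lambda\rho(\lambda)\to0$. For $\lambda\ge1$ put
$$\tilde\rho(\lambda)=\rho(\lambda-\lambda^{7/8})+16\lambda^{-9/8},\qquad\tilde Q(t)=e^t\tilde\rho(e^t)/16 .$$
Then $e^{-t/8}\le\tilde Q\le1$ for large $t$. For large $A$ and $d=(2A)^{7/8}$,
$$\int_A^{2A}\{\rho(\lambda-\lambda^{7/8})-\rho(\lambda)\}\,d\lambda\le\int_{A-d}^A\rho=O(A^{-1/8}).$$
Thus $\omega=\tilde Q-Q\ge0$ has all moments finite. By Lemma 4.1, $\tilde Q$ is non-oscillatory.

*Step 2: the principal solution.* Choose a solution $V$ of $V''+\tilde QV=0$, positive on a half-line $[t_2,\infty)$ on which $\tilde Q\le1$, such that
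$$\int^\infty V^{-2}dt=\infty. \tag{4.5}$$
If a positive solution fails (4.5), multiplying it by $\int_t^\infty V^{-2}$ gives one that satisfies it.

Strict concavity gives $V'>0$. The function $y_V=V/V'$ satisfies $y_V'=1+\tilde Qy_V^2$, so $y_V-t$ increases. If $y_V-t$ were bounded, $V$ would grow at least linearly, contradicting (4.5). Hence $y_V-t\to\infty$.

*Step 3: joining $U_0$ to $V$.* Take $\tau\ge\max(t_0,1)$ so large that Lemma 4.3 applies, $U_0(\tau)/U_0'(\tau)\le3\tau$, and $16t^4\le e^{t/8}$ for $t\ge\tau$. Let $U=U_0$ up to $\tau$. Beyond $\tau$, specify the continuous function $y=U/U'$ in three stages, noting that $-U''/U=(y'-1)/y^2$.

1. Let $y'=1+t^{-2}$. Then $y-t$ is bounded, so we can stop at a time later than $t_2$ at which $y<y_V$. In this stage $1\le y\le4t$, so (4.2) holds.
2. Let $y'=1+y^2$, so that $-U''/U=1$. This solution would blow up in finite time, so it meets $y_V$.
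3. From the meeting time on, let $y=y_V$.

Then $U\in\mathcal U$, and $U$ is eventually a constant multiple of $V$.

*Step 4: conclusion.* By Lemma 4.3 and Theorem 1.1, $\hat\theta_{\phi_U}$ satisfies A.8 and has positive gain everywhere. Its risk is therefore bounded. Lemma 4.2 and (4.5) give (3.1), so it is admissible.

The event $|W-\lambda|>\lambda^{3/4}$ has probability $O(e^{-\sqrt\lambda/K})$. Moreover $|D_U(w)|=O(1+1/w)$, and $\mathrm E_\theta W^{-5/4}\le\mathrm E_0W^{-5/4}<\infty$. By Hölder's inequality, this event contributes $O(\lambda^{-2})$ to (1.1). Since $\sigma_U=\tilde\rho$ eventually, Lemma 4.2 gives
$$G(\theta,\hat\theta_{\phi_U})\ge\inf_{|s-\lambda|\le3\lambda^{3/4}}\tilde\rho(s)-O(\lambda^{-5/4})\ge\rho(\lambda)+15\lambda^{-9/8}-O(\lambda^{-5/4}).$$
Here we used $s-s^{7/8}\le\lambda$ on the stated range. The right side exceeds $\rho(\lambda)$ for large $\lambda$. This completes the proof of Theorem 1.2. ∎

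### 4.5. Sharp constants

Write $l_1=\log\lambda$ and $l_{i+1}=\log l_i$.

**Corollary 4.1.**

1. *Let $n\ge1$ and $\kappa\ge0$. Some estimator satisfies*
$$G(\theta,\hat\theta)\ge\frac1\lambda\Bigl\{\sum_{i=1}^{n-1}\frac4{(l_1\cdots l_i)^2}+\frac\kappa{(l_1\cdots l_n)^2}\Bigr\}\quad\text{for all large }\|\theta\|$$
*if and only if $\kappa\le4$.*
2. *Let $\rho$ be as in Theorem 1.2. Some estimator satisfies $G(\theta,\hat\theta)\ge\varepsilon\rho(\|\theta\|^2)$ on all of $\mathbb R^p$, for some $\varepsilon>0$, if and only if $\int_\lambda^\infty\rho=O(1/\log\lambda)$.*

*In both parts the estimator can be taken admissible and generalized Bayes, satisfying A.8, with positive gain everywhere.*

*Proof.* For $n=1$ we have Euler's equation $U''+\kappa U/(16t^2)=0$, which is non-oscillatory exactly when $\kappa\le4$. The substitution $U(t)=\sqrt t\,v(\log t)$ reduces the case $n$ to the case $n-1$. Theorem 1.2 now gives Part 1.

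For Part 2 we use Hille's (1948) criterion. A function $Q\ge0$ is non-oscillatory if $\limsup t\int_t^\infty Q<1/4$, and only if this upper limit is at most $1$. Apply Theorem 1.2 to a small multiple of $\rho$. On the remaining compact set the gain is continuous and positive, so it suffices to decrease $\varepsilon$. ∎

The case $n=1$ gives (1.2). By (3.8) and the truncation argument in Step 4 of Section 4.4, the estimator for $\pi_0$ attains equality.

The best logarithmic estimator of Maruyama and Takemura (2025) has $\psi(w)=2/\{\log(w+1)+2C\}$. The same argument shows that its gain is $4\{1+O(1/l_1)\}/(\lambda l_1^2)$. It is therefore optimal to first order among all estimators. However, the case $n=2$, $\kappa=4$ gives an admissible estimator that dominates $\hat\theta_{\rm JS}$ and has strictly smaller risk than theirs for all large $\|\theta\|$.

## 5. Concluding remarks

Condition A.8 unifies the two earlier criteria. By Theorem 1.2, requiring spherical symmetry, A.8, strict dominance everywhere and admissibility does not reduce the set of non-increasing gains attainable at infinity. That set does not depend on $p$.

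We do not claim that A.8 is necessary for an individual estimator to dominate $\hat\theta_{\rm JS}$. The constants in Theorem 3.1 are conservative, having been chosen so that one argument covers all dimensions without numerical integration. We leave open whether an admissible estimator can satisfy the original pair {A.6 & A.7} with a logarithmic rate.
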